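# Exchangeable random partitions with $r$-wise independent residual fractions

Claude

*Autonomous unpublished manuscript*

**Summary.** The class frequencies of the Ewens–Pitman $(\alpha,\theta)$ partition, in order of appearance, have independent beta residual fractions $W_1,W_2,\ldots$. For exchangeable partitions, much weaker conditions are known to imply mutual independence of these fractions. This paper sets a limit on such results. For $0\le\alpha<1$, $\theta>-\alpha$ and each finite $r$, there is an exchangeable partition whose fractions have the same beta distributions, with $W_2,W_3,\ldots$ mutually independent and $W_1$ independent of any $r$ of them, but whose law is singular with respect to the $(\alpha,\theta)$ law. It also reproduces the joint distribution of any $r$ variables chosen from the ranked and unranked frequencies, class sizes, class counts and times of first appearance. For $\alpha<0$, with $m\ge3$ classes, independence of every $m-2$ of the $m-1$ non-trivial fractions does not imply mutual independence.

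*Mathematics Subject Classification:* 60G09, 60C05, 62E10

## 1 Introduction

Let $\Pi$ be a random partition of $\mathbb N=\{1,2,\ldots\}$, and $\Pi_n$ its restriction to $\{1,\ldots,n\}$. Suppose $\Pi$ is *exchangeable*, meaning that finite permutations of $\mathbb N$ preserve its law. List its classes $\mathscr A_1,\mathscr A_2,\ldots$ by increasing least element. Each $\mathscr A_i$ has a limiting frequency $P_i$. Put $R_0=1$ and, as long as $R_{i-1}>0$,

$$R_i=1-P_1-\cdots-P_i,\qquad W_i=P_i/R_{i-1}. \tag{1}$$

The $W_i$ are the *residual fractions* of $\Pi$. Kingman [8] represented the law of $\Pi$ by that of the ranked frequencies $P_{(1)}\ge P_{(2)}\ge\cdots$. Pitman [13] represented it by that of $(P_i)$: any given partition of $\{1,\ldots,n\}$ whose successive classes have sizes $n_1,\ldots,n_k$ has probability

$$E\prod_{i=1}^k P_i^{\,n_i-1}R_{i-1}. \tag{2}$$

Every joint distribution of fractions $W_i\in[0,1]$ defines a partially exchangeable partition through (2). Exchangeability is the further requirement that (2) be symmetric in $n_1,\ldots,n_k$.

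The principal example [13, Proposition 9] has parameters

$$0\le\alpha<1,\qquad \theta>-\alpha, \tag{3}$$

and mutually independent fractions with

$$W_i\sim\operatorname{beta}(1-\alpha,\theta+i\alpha). \tag{4}$$

Call this the $(\alpha,\theta)$ *partition*. Its ranked frequencies have the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha,\theta)$.

The symmetry of (2) is a strong constraint, and it tends to turn partial independence into full independence. Gnedin, Haulk and Pitman [5, Corollary 4] proved that for an exchangeable partition with $W_1<1$, the condition

$$W_1\text{ is independent of }(W_2,W_3,\ldots) \tag{5}$$

makes all the $W_i$ mutually independent. Gil-Leyva, Lijoi, Mena and Prünster [4, Theorem 2.6] obtained the same conclusion, under regularity conditions, when $(W_i)$ is only assumed to be a Markov chain. These results suggest three questions about an exchangeable partition $\Pi$.

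**Question 1** *If the $W_i$ satisfy* (4) *and are pairwise independent, or $r$-wise independent for a large enough $r$, must $\Pi$ be the $(\alpha,\theta)$ partition?*

**Question 2** *Does it help to assume also that $W_2,W_3,\ldots$ are mutually independent?*

**Question 3** *Does it help to prescribe also the $r$-dimensional distributions of the ranked frequencies, and of the usual statistics of $\Pi_n$ for all $n$?*

The answer to each is no, even if the conclusion is weakened to say only that the two laws are not mutually singular. Section 2 states the result. The familiar ways of making an $r$-wise independent sequence take no account of the symmetry of (2), so the construction works with the ranked frequencies, where exchangeability is automatic. The difficulty there is that the distribution of each $W_i$ involves all the ranked frequencies, and infinitely many such distributions must be preserved exactly. Section 3 shows that these constraints, viewed as functions of sufficiently many of the largest frequencies, satisfy a common linear differential equation. Section 4 uses that equation to construct the partition. Section 5 treats partitions with finitely many classes.

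## 2 Results

**Definition 4** *The **basic variables** of $\Pi$ are the following, for all $i,j,n\in\mathbb N$:*

(a) *the variables $W_i$, $P_i$, $R_i$ and $P_{(i)}$;*

(b) *the least element $\nu_i$ of $\mathscr A_i$, and the index $Y_n$ of the class containing $n$;*

(c) *the number $K_n$ of classes of $\Pi_n$, and the number $M_{jn}$ of those of size $j$;*

(d) *the size $N_{in}$ of $\mathscr A_i\cap\{1,\ldots,n\}$, and the size $N_{(i)n}$ of the $i$th largest class of $\Pi_n$, taken to be $0$ if $i>K_n$.*

The following theorem is proved in Sect. 4.

**Theorem 5** *Let $(\alpha,\theta)$ satisfy* (3), *and let $r\in\mathbb N$. There is an exchangeable random partition $\Pi$ of $\mathbb N$, with infinitely many classes whose frequencies are positive and sum to $1$, such that*

(i) *any $r$ basic variables have the same joint distribution for $\Pi$ as for the $(\alpha,\theta)$ partition;*

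(ii) *$W_2,W_3,\ldots$ are mutually independent, with the distributions* (4);

(iii) *the law of $\Pi$ is singular with respect to that of the $(\alpha,\theta)$ partition.*

*Moreover, the law of the $(\alpha,\theta)$ partition is a mixture of exchangeable laws with these three properties.*

The $r$ variables in (i) may be of different kinds, and there is no bound on their indices. By (iii), a single realization nevertheless distinguishes the two partitions with probability one. Replacing $r$ by $r+1$ gives:

**Corollary 6** *For $(\alpha,\theta)$ as in* (3) *and each $r$, there is an exchangeable partition satisfying* (4) *in which $W_2,W_3,\ldots$ are mutually independent and $W_1$ is independent of $(W_{i_1},\ldots,W_{i_r})$ for all $i_1,\ldots,i_r\ge2$, but* (5) *fails.*

By (i) and (2), the partition in Theorem 5 gives the $(\alpha,\theta)$ probability to every partition of $\{1,\ldots,n\}$ with at most $r$ classes, for every $n$. Property (ii) says that removing its first class and relabelling leaves exactly an $(\alpha,\theta+\alpha)$ partition (see [5, Lemma 7]). In terms of ranked frequencies, this gives:

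**Corollary 7** *For $(\alpha,\theta)$ as in* (3), *there is a law singular with respect to $\mathrm{PD}(\alpha,\theta)$ which is carried to $\mathrm{PD}(\alpha,\theta+\alpha)$ by deleting one size-biased pick and renormalizing.*

In particular, a law singular with respect to $\mathrm{PD}(0,\theta)$ can become exactly $\mathrm{PD}(0,\theta)$ after one deletion.

The $(\alpha,\theta)$ partition is also defined for $\alpha<0$ and $\theta=-m\alpha$. It then has $m$ classes, with $W_1,\ldots,W_{m-1}$ independent as in (4) and $W_m=1$. Here too, no order of independence short of the full one suffices.

**Proposition 8** *Let $\alpha<0$ and $\theta=-m\alpha$ for an integer $m\ge3$. There is an exchangeable partition with $m$ classes in which every $m-2$ of $W_1,\ldots,W_{m-1}$ are independent with the distributions* (4), *but the $m-1$ variables are not mutually independent.*

The closest earlier results are the positive ones. McCloskey [11] characterized the case $\alpha=0$ by independent and identically distributed fractions. Pitman [14] characterized the two-parameter family, up to some exceptional cases, by independent fractions. The hypothesis was then weakened in [5] and [4] as described above. Corollary 6 shows that (5) cannot be replaced by any version of bounded order, even when all the other fractions are assumed mutually independent. Nacu [12] showed that the law of the whole process $(K_n)$ determines a partially exchangeable partition, which may be compared with (i). For exchangeable sequences, Evans and Zhou [1] and Lin [10] showed that the distributions of the individual partial sums need not determine the law.

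Several classical ideas enter the proof. Counting derivatives to find an equation satisfied by functions of fewer variables comes from work on Hilbert's thirteenth problem; see [17, 3] for linear superpositions. Lemma 12 is a closure property of the kind familiar for differentiably finite series [16]. The final iteration is modelled on Riesz products, and its square root estimate on Kakutani [6].

## 3 Families of functions of small order

Let $U\subset\mathbb R^d$ be open and connected. The *$N$-jet* of a function $F$ at $x\in U$ is the vector $(\partial^\beta F(x):|\beta|\le N)$.

**Definition 9** *A family $\mathcal F$ of real analytic functions on $U$ has **order at most** $q$ if there is a constant $C$ such that, for all $x\in U$ and $N\ge0$, the $N$-jets at $x$ of the members of $\mathcal F$ span a space of dimension at most $C(N+1)^q$.*

The following rules will be used without further comment.

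- Order at most $q$ is preserved by finite unions and linear spans. It is also preserved by a fixed linear differential operator with analytic coefficients, including multiplication by a fixed analytic function.
- If $\mathcal F$ and $\mathcal F'$ have orders at most $q$ and $q'$, the products $FF'$ form a family of order at most $q+q'$. This holds because the jet of a product is bilinear in the jets of its factors.
- For fixed analytic functions $u_1,\ldots,u_q$, the functions $\Phi(u_1,\ldots,u_q)$ with $\Phi$ analytic form a family of order at most $q$, by the chain rule.

**Lemma 10** *Suppose $\mathcal F$ has order at most $q$, and $q<e\le d$. There is a non-zero linear differential operator $L$, with analytic coefficients on $U$ and involving only $\partial_1,\ldots,\partial_e$, such that $LF=0$ for all $F\in\mathcal F$.*

*Proof.* Let $I$ be the set of multi-indices of degree at most $N$ in the first $e$ variables. Choose $N$ so large that $\#I=\binom{N+e}{e}>C(N+1)^q$. Among the determinants

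$$\det\big[\partial^{\beta_i}F_j\big]_{1\le i,j\le k},\qquad \beta_i\in I,\ F_j\in\mathcal F,$$

that are not identically zero, choose one of maximal size $k$, the empty determinant being $1$. Then $k<\#I$, so there is $\beta_0\in I$ different from $\beta_1,\ldots,\beta_k$. Define $LF=\det[\partial^{\beta_i}F_j]_{0\le i,j\le k}$ with $F_0=F$. This vanishes for $F\in\mathcal F$ by maximality, and the coefficient of $\partial^{\beta_0}F$ is the chosen determinant. □

To apply this lemma we need bounds on the order that do not grow with $d$. Let $\mathcal H_{m,d}$ be the family of all products $v_1(x_1)\cdots v_d(x_d)$ on $(0,\infty)^d$ in which $v_1,\ldots,v_d$ are components, possibly repeated, of one polynomial $V:\mathbb R\to\mathbb R^m$ that solves

$$uV'(u)=(A+uB)V(u) \tag{6}$$

for some real $m\times m$ matrices $A,B$.

**Lemma 11** *The family $\mathcal H_{m,d}$ has order at most $2m^2$.*

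*Proof.* By (6), $V^{(k)}(u)=G_k(u)V(u)$, where $G_0$ is the identity and $G_{k+1}=G_k'+G_k(A/u+B)$. For fixed $u>0$, the entries of $G_k(u)$ are fixed polynomials of degree at most $k$ in the $2m^2$ entries of $A$ and $B$.

Fix $x$, and fix which component of $V$ each $v_a$ is. The $N$-jet of the product at $x$ is then a fixed linear function of the numbers

$$\mathfrak m(A,B)\prod_{a=1}^d V_{i_a}(x_a),$$

where $\mathfrak m$ is a monomial of degree at most $N$ and $1\le i_a\le m$. Allowing for the $m^d$ choices of components, the jets span a space of dimension at most $m^{2d}(N+1)^{2m^2}$. □

**Lemma 12** *Let $0=n_0\le n_1\le\cdots\le n_s$ be integers. For $1\le a\le d$ and $1\le h\le s$, let $I_{ah}$ be a non-empty finite interval of non-negative integers, with at most $c$ different intervals in all. Let*

$$H(x)=\sum x_{a_1}x_{a_2}\cdots x_{a_{n_s}}, \tag{7}$$

*where the sum is over words in $\{1,\ldots,d\}$ such that, for all $a$ and $h$, the number of occurrences of $a$ among the first $n_h$ letters lies in $I_{ah}$. Then $H$ is in the linear span of $\mathcal H_{m,d}$ for $m=(2s+1)c^s$.*

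*Proof.* For a power series $V$, let $[V]_I$ be the sum of its terms with degree in $I$. For $z\in\mathbb R^s$ put $v_{a0}=1$ and $v_{ah}=[e^{z_hu}v_{a,h-1}]_{I_{ah}}$. Then

$$v_{as}(u)=\sum_{\substack{0=k_0\le k_1\le\cdots\le k_s\\ k_h\in I_{ah}}}\ \prod_{h=1}^s\frac{(z_hu)^{k_h-k_{h-1}}}{(k_h-k_{h-1})!}.$$

So $H(x)/\prod_h(n_h-n_{h-1})!$ is the coefficient of $\prod_h z_h^{n_h-n_{h-1}}$ in the polynomial $\prod_a v_{as}(x_a)$. By interpolation, this coefficient is a linear combination of the values of the polynomial at finitely many $z$. It therefore suffices to show that $\prod_a v_{as}(x_a)\in\mathcal H_{m,d}$ for each fixed $z$.

The constant $1$ solves a system (6) of size $1$. If $V$ solves (6), then $e^{z_hu}V$ solves it with $z_h$ added to the diagonal of $B$. If $V=\sum_k\mathbf v_ku^k$ solves (6), then $k\mathbf v_k=A\mathbf v_k+B\mathbf v_{k-1}$, with $\mathbf v_{-1}=0$. Hence for $I=\{i,\ldots,j\}$,

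$$u[V]_I'=(A+uB)[V]_I+B\mathbf v_{i-1}u^i-B\mathbf v_ju^{j+1}.$$

Since $u(u^i)'=iu^i$, the vector $([V]_I,u^i,u^{j+1})$ solves a system of the form (6) whose size is larger by $2$.

Thus each $v_{as}$ is a component of a polynomial solution of a system of size $2s+1$. At most $c^s$ different functions $v_{as}$ occur. Take the direct sum of their systems, padded with zeros if necessary. □

We now apply this to partitions. Let $\Delta$ be the set of sequences $p_1\ge p_2\ge\cdots\ge0$ with sum $1$, with the $\ell^1$ metric. Let $\Delta^\circ$ be the subset of strictly decreasing sequences. For $p\in\Delta^\circ$, let $E_p$ denote expectation when $\Pi$ is generated by ties among independent labels $X_1,X_2,\ldots$ with distribution $p$.

Fix $r$ from now on. A *test function of the first kind* is a function on $\Delta^\circ$ of the form

$$F(p)=E_p\prod_{l=1}^r g_l(Z_l), \tag{8}$$

where the $Z_l$ are basic variables. Here $g_l$ is a non-negative integer power if $Z_l$ is listed in Definition 4(a), and is the indicator of a single integer otherwise. Write $|x|$ for the sum of the entries of a non-negative sequence $x$.

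**Proposition 13** *There is an integer $q$, depending only on $r$, and for every $d$ a family $\mathcal E_d$ of non-negative analytic functions on $(0,\infty)^d$ of order at most $q$, with the following property. For every $F$ as in* (8) *and every summable sequence $y_1>y_2>\cdots>0$, the function*

$$x\mapsto F\Big(\frac{(x,y)}{|x|+|y|}\Big),\qquad x_1>\cdots>x_d>y_1,$$

*is a countable sum of members of $\mathcal E_d$.*

*Proof.* Call the labels $1,\ldots,d$ large and the others small. Let $C_a(n)$ count the occurrences of label $a$ among $X_1,\ldots,X_n$, and put $K_0=0$. We split the expectation (8) over countably many disjoint events, in two steps that do not depend on $x$.

First consider each $l$ whose factor refers to a class $\mathscr A_i$. This means that $Z_l$ is one of $W_i,P_i,R_i,\nu_i,N_{in}$, or that the factor is $1(Y_n=i)$. Specify the time $t_l$ at which that class appears, and its label $a_l$. This is the event

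$$K_{t_l-1}=i-1,\qquad C_{a_l}(t_l-1)=0,\qquad C_{a_l}(t_l)=1.$$

On it, $\nu_i=t_l$, and $N_{in}=j$ is equivalent to $C_{a_l}(n)=j$. For a factor $1(Y_n=i)$, specify also $j=C_{a_l}(n-1)$, so that $Y_n=i$ is equivalent to $C_{a_l}(n)=j+1$. Events of the form $K_n=k$, $M_{jn}=k$ or $N_{(i)n}=j$ are determined by comparing all the $C_a(n)$ with $0$ and $j$.

These specifications, together with all the indicator factors in (8), thus define an event $D$ of the following form. It is determined by comparing the counts $C_a(\tau_h)$, at times $\tau_1\le\cdots\le\tau_{4r}$, with at most $2r+2$ thresholds, which include $0$ and $1$. Times may be repeated to bring their number up to $4r$. The thresholds and the gaps they leave divide $\{0,\ldots,\tau_{4r}\}$ into at most $4r+4$ intervals.

Second, specify which of $X_1,\ldots,X_{\tau_{4r}}$ are small, and their values. For each large $a$ and each $h$, specify also the interval $I_{ah}$ containing $C_a(\tau_h)$. Each resulting event is either contained in $D$ or disjoint from it. Its probability is a product of entries of $y$, times

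$$(|x|+|y|)^{-\tau_{4r}}H(x),$$

where $H$ is as in (7) and $n_h$ is the number of large draws up to time $\tau_h$.

On such an event contained in $D$, the sets of labels seen by times $t_l-1$ and $t_l$ are fixed, because $\{0\}$ is one of the intervals. So each $W_i$, $P_i$ or $R_i$ in (8) is a ratio of two positive functions of the form $x_J+b$, where $x_J=\sum_{a\in J}x_a$, $J\subset\{1,\ldots,d\}$ and $b\ge0$. The same holds for $P_{(i)}$, since the ranking of $(x,y)$ is fixed. The contribution of the event to (8) is therefore a non-negative constant times

$$H(x)\prod_{l=1}^{2r+1}(x_{J_l}+b_l)^{k_l},\qquad k_l\in\mathbb Z.$$

Let $\mathcal E_d$ consist of all these contributions. The functions $(x_J+b)^k$ form a family of order at most $1$, as there are finitely many $J$. By Lemmas 11 and 12 we may take $q=2m^2+2r+1$ with $m=(8r+1)(4r+4)^{4r}$. □

## 4 Proof of Theorem 5

Let $Q=\mathrm{PD}(\alpha,\theta)$, which is concentrated on $\Delta^\circ$, and write $Q(F)=\int F\,dQ$. A *test function of the second kind* is a function

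$$F(p)=E_p\prod_{i=2}^n W_i^{k_i},\qquad k_i\in\{0,1,2,\ldots\}.$$

There are countably many test functions of the two kinds. They take values in $[0,1]$ and include the constant $1$. Since moments determine a finite measure on a cube, a law $\mu$ on $\Delta^\circ$ yields (i) and (ii) provided

$$\mu(F)=Q(F)\quad\text{for every test function }F. \tag{9}$$

Call a bounded measurable function $h$ on $\Delta$ *null* if $Q(hF)=0$ for every test function $F$. We shall construct null functions comparable in size to any given positive Lipschitz density, and then add them repeatedly with random signs.

We first need a Poisson representation of $Q$. Put

$$\rho(u)=u^{-1-\alpha}e^{-u},\qquad w(u)=u\rho(u),\qquad \gamma(s)=s^\theta e^{-s}/\Gamma(\theta+1).$$

Let $\Lambda_z$ be the law of the ranked points $\omega_1>\omega_2>\cdots$ of a Poisson process on $(0,\infty)$ with intensity $z\rho$. Let $Z=\theta$ if $\alpha=0$. Otherwise let $Z$ be $\alpha/\Gamma(1-\alpha)$ times a gamma variable of shape $(\theta+\alpha)/\alpha$. It is known that if $\omega'$ has law $\Lambda_Z$ given $Z$, then $|\omega'|$ is gamma$(\theta+\alpha)$ and is independent of $\omega'/|\omega'|$, which has law $\mathrm{PD}(\alpha,\theta+\alpha)$. See [2, 7] for $\alpha=0$ and [15, Proposition 21] for $\alpha>0$.

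Form $\omega$ by adding to $\omega'$ an independent point with density $w/\Gamma(1-\alpha)$. By (4) and the beta–gamma algebra, $\omega/|\omega|$ has law $Q$ and is independent of $|\omega|$, which has density $\gamma$. The Mecke formula [9, Theorem 4.1] states that

$$\int\sum_i\Psi(\omega_i,\omega\setminus\omega_i)\,\Lambda_z(d\omega)=z\iint\Psi(u,\omega)\rho(u)\,du\,\Lambda_z(d\omega). \tag{10}$$

It shows that the law of $\omega$ given $Z=z$ is $|\omega|\Lambda_z(d\omega)/(z\Gamma(1-\alpha))$. In particular $(\omega_1,\ldots,\omega_d)$ has a density for every $d$.

For a bounded measurable function $k$ of $\omega$, define

$$\bar k(p)=\int_0^\infty k(sp)\gamma(s)\,ds.$$

This is the conditional expectation of $k(\omega)$ given $\omega/|\omega|=p$. So $\bar k$ is null provided

$$\int|\omega|\,k(\omega)F(\omega/|\omega|)\,\Lambda_z(d\omega)=0 \tag{11}$$

for every $z>0$ and every test function $F$.

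Put $d_0=q+2$, with $q$ from Proposition 13. The next lemma supplies the factor of $k$ that depends on the largest points.

**Lemma 14** *Let $d\ge d_0$. There are an open set $U_d\subset(0,\infty)^d$ of full Lebesgue measure, and a function*

$$\xi_d(x)=\sum_{a=1}^d c_a\log x_a,\qquad c_a\ne0,\quad \sum_a c_a=0,$$

*with the following property. For every $b\in C_c^\infty(U_d)$ there are smooth functions $g_\lambda$, $\lambda\ge1$, supported in the support of $b$, such that*

$$\sup_x|g_\lambda(x)-b(x)\cos(\lambda\xi_d(x))|\to0\quad\text{as }\lambda\to\infty, \tag{12}$$

*and each $g=g_\lambda$ satisfies*

$$\int g(x)w(x_a)\,dx_a=0\qquad(1\le a\le d,\text{ other coordinates arbitrary}), \tag{13}$$

$$\int g(x)(|x|+T)\,E(x)\prod_a\rho(x_a)\,dx=0\qquad(E\in\mathcal E_d,\ T\ge0). \tag{14}$$

*Proof.* Let $D=\partial_1\cdots\partial_d$. The functions $D[E/\prod_a x_a]$ and $D[|x|E/\prod_a x_a]$, for $E\in\mathcal E_d$, form a family of order at most $q<d-1$. By Lemma 10 they are annihilated by a non-zero operator $L$ involving only $\partial_1,\ldots,\partial_{d-1}$.

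Let $\sigma_L(x;\zeta_1,\ldots,\zeta_{d-1})$ be its principal symbol, obtained by replacing $\partial_a$ by $\zeta_a$ in the terms of highest order. Choose $x^0$ at which this polynomial in $\zeta$ is non-zero. Choose non-zero $c_1,\ldots,c_{d-1}$, with non-zero sum, such that the polynomial does not vanish at $\zeta_a=c_a/x_a^0$. Let $c_d=-\sum_{a<d}c_a$. The principal symbol of $LD$, evaluated at $\nabla\xi_d(x)$, is

$$\sigma(x)=\sigma_L\Big(x;\frac{c_1}{x_1},\ldots,\frac{c_{d-1}}{x_{d-1}}\Big)\prod_{a=1}^d\frac{c_a}{x_a}.$$

This is analytic and non-zero at $x^0$, so $U_d=\{\sigma\ne0\}$ has full measure.

Let $N$ be the order of the operator $LD$, let $(LD)^*=(-1)^dDL^*$ be its formal adjoint, and let $G(x)=\prod_a w(x_a)$. Define

$$g_\lambda=G^{-1}\operatorname{Re}\,(LD)^*\Big[(-i\lambda)^{-N}\,\frac{bG}{\sigma}\,e^{i\lambda\xi_d}\Big].$$

The terms of highest degree in $\lambda$ give $b\cos(\lambda\xi_d)$, and the others are uniformly $O(1/\lambda)$. This proves (12). The function $Gg_\lambda$ is $D$ applied to a smooth function of compact support, which proves (13). Since $\prod_a\rho(x_a)=G(x)/\prod_a x_a$, integration by parts and the choice of $L$ prove (14). □

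Condition (13) will deal with the deletion of a large point. To deal with the deletion of a small one, we multiply by a product over all the small points. For $\varepsilon>0$ let

$$\Omega_d=\{x:x_1>\cdots>x_d>\varepsilon\}.$$

**Lemma 15** *Let $g\in C_c^\infty(\Omega_d)$ satisfy* (13) *and* (14). *Let $\varphi:[0,\infty)\to[-1,1]$ be Lipschitz, with*

$$\varphi(0)=1,\qquad \varphi=0\text{ on }[\varepsilon,\infty),\qquad \int\varphi(u)w(u)\,du=0. \tag{15}$$

*If $k(\omega)=g(\omega_1,\ldots,\omega_d)\prod_{i>d}\varphi(\omega_i)$, then $\bar k$ is null and is Lipschitz on $\Delta$.*

*Proof.* The product converges because $\sum_i|1-\varphi(\omega_i)|<\infty$. Since $|\varphi|\le1$, the function $k$ is bounded and Lipschitz in the $\ell^1$ metric. So is $\bar k$, because $\gamma$ has finite mean. Note that $k$ vanishes unless exactly $d$ points exceed $\varepsilon$.

Let $F$ be of the first kind. Under $\Lambda_z$ the points $y$ below $\varepsilon$ are independent of the points above. On the event that there are $d$ of the latter, their density on $\Omega_d$ is proportional to $\prod_a\rho(x_a)$. Given $y$, the integral in (11) is therefore a constant times

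$$\int_{\Omega_d}g(x)(|x|+|y|)\,F\Big(\frac{(x,y)}{|x|+|y|}\Big)\prod_a\rho(x_a)\,dx.$$

Expand $F$ by Proposition 13. The partial sums lie in $[0,1]$, so we may integrate term by term, and each term vanishes by (14).

Let $F$ be of the second kind. Given $X_1=i$, the other labels appear in size-biased order, and $W_2,W_3,\ldots$ are the residual fractions of that ordering. Hence

$$|\omega|F(\omega/|\omega|)=\sum_i\omega_i\,\Phi(\omega\setminus\omega_i)$$

for a bounded measurable $\Phi$. By (10), the integral in (11) equals

$$z\int\Phi(\omega)\Big[\int_0^\infty k(\omega\cup\{u\})w(u)\,du\Big]\Lambda_z(d\omega).$$

For $u<\varepsilon$ we have $k(\omega\cup\{u\})=k(\omega)\varphi(u)$, so this range contributes zero by (15). For $u>\varepsilon$ the integrand vanishes unless exactly $d-1$ points of $\omega$ exceed $\varepsilon$. In that case, since $g$ vanishes off $\Omega_d$,

$$k(\omega\cup\{u\})=\prod_{i\ge d}\varphi(\omega_i)\ \sum_{a=1}^d g(\omega_1,\ldots,\omega_{a-1},u,\omega_a,\ldots,\omega_{d-1}).$$

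Each summand contributes zero by (13). □

Averaging over the scale $s$ could make $\bar k$ very small. We prevent this by confining $\omega_1$ to a short interval, and by using the fact that $\xi_d$ is invariant under scaling.

**Lemma 16** *Let $f$ be a Lipschitz function on $\Delta$ with $\inf f>0$. There is a Lipschitz null function $h$ such that*

$$|h|\le f/2\ \text{ on }\Delta,\qquad Q(h^2f^{-3/2})\ge\tfrac1{40}\,Q(f^{1/2}).$$

*Proof.* Let $\kappa$ be a Lipschitz constant for $\log f$, and put $t=2\kappa+\theta+1>0$. For parameters $0<\varepsilon<1$ and $\eta>0$, define

$$a_d(x)=\frac{f(x/|x|)}{\eta\,|x|\,\gamma(|x|)}\quad\text{on }O_d=\{x\in\Omega_d:1<x_1<e^\eta\},$$

and $a_d=0$ elsewhere. Here $x/|x|$ is padded with zeros to give a point of $\Delta$. Consider measurable functions $b_d$ and $\psi$ with

$$0\le b_d\le a_d,\qquad |\psi|\le1_{[0,\varepsilon)},\qquad \psi=1\text{ near }0, \tag{16}$$

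and put

$$B_d(p)=\int_0^\infty b_d(sp_1,\ldots,sp_d)\prod_{i>d}\big[e^{-tsp_i}\psi(sp_i)\big]\,\gamma(s)\,ds. \tag{17}$$

*Upper bound.* Write $x=(sp_1,\ldots,sp_d)$ and $T=s-|x|$. If $x\in O_d$ then $|x|>1$. The distance from $p$ to $x/|x|$ is then $2T/s\le2T$, and

$$e^{-T}\le\frac{s\gamma(s)}{|x|\gamma(|x|)}=\Big(1+\frac T{|x|}\Big)^{\theta+1}e^{-T}\le e^{\theta T}.$$

With $C=2\kappa+t+1$, it follows that for $x\in O_d$,

$$e^{-CT}\,\frac{f(p)}{\eta s}\ \le\ a_d(x)e^{-tT}\gamma(s)\ \le\ \frac{f(p)}{\eta s}. \tag{18}$$

For each $s$, the integrand in (17) is non-zero for at most one $d$, namely the number of $i$ with $sp_i>\varepsilon$. Also, $ds/(\eta s)$ is a probability measure on $(1/p_1,e^\eta/p_1)$. Hence for every choice subject to (16),

$$\sum_d|B_d(p)|\le f(p)\qquad(p\in\Delta). \tag{19}$$

*Choice of parameters.* Take first $b_d=a_d$ and $\psi=1_{[0,c)}-1_{[c,\varepsilon)}$, with $c\in(0,\varepsilon)$ chosen so that

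$$\int e^{-tu}\psi(u)w(u)\,du=0. \tag{20}$$

For $p\in\Delta^\circ$ let

$$d_\varepsilon=\#\{i:p_i>\varepsilon p_1\},\qquad T_\varepsilon=\sum_{i>d_\varepsilon}p_i/p_1.$$

For $Q$-almost every $p$, no ratio $p_i/p_1$ equals $c$ or $\varepsilon$. For such $p$ and all small enough $\eta$, no $sp_i$ crosses $c$ or $\varepsilon$ as $s$ runs through $(1/p_1,e^\eta/p_1)$. The product $\prod_{i>d_\varepsilon}\psi(sp_i)$ is then constantly $1$ or constantly $-1$ on this interval. By (18),

$$\liminf_{\eta\to0}|B_{d_\varepsilon}(p)|\ge e^{-CT_\varepsilon}f(p).$$

As $\varepsilon\to0$ we have $d_\varepsilon\to\infty$ and $T_\varepsilon\to0$. By bounded convergence and Fatou's lemma, we can choose first $\varepsilon$, then an integer $d_1$, then $\eta$, so that

$$\sum_{d=d_0}^{d_1}Q(B_d^2f^{-3/2})>\tfrac12\,Q(f^{1/2}). \tag{21}$$

*Smoothing.* Each $a_d$ is bounded, and is positive and continuous on $O_d$. It is therefore the almost everywhere limit of functions $b_d\in C_c^\infty(O_d\cap U_d)$ with $0\le b_d\le a_d$. Replace the two jumps of $\psi$ by linear pieces on $[c_n,c_n+1/n]$ and $[\varepsilon-1/n,\varepsilon]$. For large $n$, the intermediate value theorem gives $c_n\to c$ for which (20) still holds.

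The vector $(\omega_1,\ldots,\omega_d)$ has a density, and almost surely some neighbourhood of $\{c,\varepsilon\}$ contains no point of $\omega$. So along these approximations the variables

$$b_d(\omega_1,\ldots,\omega_d)\prod_{i>d}e^{-t\omega_i}\psi(\omega_i)$$

converge almost surely and boundedly. Their conditional expectations $B_d$ converge in $L^2(Q)$. We may therefore fix smooth $b_d$ and a Lipschitz $\psi$ satisfying (16), (20) and (21). The function $\varphi(u)=e^{-tu}\psi(u)$ then satisfies (15).

*Oscillation.* For $d_0\le d\le d_1$, apply Lemma 14 to $b_d$, and then Lemma 15 to $g_\lambda$ and $\varphi$. This gives Lipschitz null functions $h_{d,\lambda}$. Since $\xi_d(sp_1,\ldots,sp_d)$ does not depend on $s$, (12) implies

$$\sup_{p\in\Delta}\big|h_{d,\lambda}(p)-B_d(p)\cos\big(\lambda\xi_d(p_1,\ldots,p_d)\big)\big|\to0. \tag{22}$$

When $p_d=0$, both $h_{d,\lambda}$ and $B_d$ vanish and the product is read as zero.

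Under $Q$ the variable $\xi_d(p_1,\ldots,p_d)$ has a density, since it is distributed as $\xi_d(\omega_1,\ldots,\omega_d)$. By (22) and the Riemann–Lebesgue lemma, every bounded measurable $H$ satisfies

$$Q\big((H+h_{d,\lambda})^2f^{-3/2}\big)\to Q(H^2f^{-3/2})+\tfrac12Q(B_d^2f^{-3/2}).$$

Choose $\lambda_{d_0},\ldots,\lambda_{d_1}$ successively, each sufficiently large, and put $h=\frac13\sum_d h_{d,\lambda_d}$. By (21) we can make $Q(h^2f^{-3/2})$ exceed $Q(f^{1/2})/36$. By (19), (22) and $\inf f>0$, we can also make $|h|\le f/2$ everywhere. □

We can now finish the proof of Theorem 5. Define functions $f_e$, indexed by finite strings $e$ of signs, by

$$f_\emptyset=1,\qquad f_{e+}=f_e+h_e,\qquad f_{e-}=f_e-h_e,$$

where $h_e$ is obtained from $f_e$ by Lemma 16. By induction each $f_e$ is Lipschitz and bounded away from zero, and $f_eQ$ is a probability measure satisfying (9). The inequality

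$$\tfrac12\big(\sqrt{1+u}+\sqrt{1-u}\big)\le1-u^2/8\qquad(|u|\le1),$$

applied with $u=h_e/f_e$, gives

$$2^{-n}\sum_{e\in\{+,-\}^n}Q(f_e^{1/2})\le\Big(\frac{319}{320}\Big)^n. \tag{23}$$

Let $p$ have law $Q$. Given $p$, choose an infinite sequence of signs whose first $n$ terms equal $e$ with probability $2^{-n}f_e(p)$. These probabilities are consistent because $f_{e+}+f_{e-}=2f_e$. Unconditionally the signs are fair coin tosses. Write $f_n$ for $f_e$ when $e$ is the string of the first $n$ signs. Given these signs, $p$ has law $f_nQ$.

Let $\mu$ be a regular conditional distribution of $p$ given all the signs. Then $Q=E\mu$, so $\mu(\Delta^\circ)=1$ almost surely. By martingale convergence, each test function satisfies

$$\mu(F)=\lim_n Q(f_nF)=Q(F)\quad\text{a.s.}$$

Since there are countably many test functions, (9) holds almost surely. So the exchangeable partition with ranked frequencies distributed as $\mu$ satisfies (i) and (ii).

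Finally, $E\,\mu(f_n^{-1/2})$ and $E\,Q(f_n^{1/2})$ both equal the left side of (23). Hence for almost every sequence of signs,

$$\sum_n\mu(f_n^{-1/2})<\infty\qquad\text{and}\qquad\sum_nQ(f_n^{1/2})<\infty.$$

Then $f_n\to\infty$ almost everywhere for $\mu$, while $f_n\to0$ almost everywhere for $Q$. Thus $\mu$ and $Q$ are mutually singular. The ranked frequencies are a measurable function of the partition, so (iii) follows. The identity $Q=E\mu$ gives the last assertion of the theorem. □

## 5 Partitions with finitely many classes

With finitely many classes there are only finitely many sets of fractions to consider, and Lemma 10 applies directly.

*Proof of Proposition 8.* Identify

$$U=\Big\{p_1>\cdots>p_m>0:\ \sum_a p_a=1\Big\}$$

with a convex open subset of $\mathbb R^{m-1}$. The ranked frequencies of the $(\alpha,\theta)$ partition are those of a symmetric Dirichlet vector [13, Sect. 2], so they have a positive continuous density $f$ on $U$.

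Given $p\in U$, the labels appear in the order $\pi(1),\ldots,\pi(m)$ with probability $\prod_{i=1}^m W_i^\pi(p)$, and the residual fractions are then

$$W_i^\pi(p)=\frac{p_{\pi(i)}}{p_{\pi(i)}+\cdots+p_{\pi(m)}}.$$

For $I\subset\{1,\ldots,m-1\}$ of size $m-2$ and a polynomial $\Phi$, it follows that

$$E_p\,\Phi(W_i,\,i\in I)=\sum_\pi\Phi\big(W_i^\pi(p),\,i\in I\big)\prod_{i=1}^m W_i^\pi(p). \tag{24}$$

There are finitely many pairs $(I,\pi)$, so the functions (24) form a family of order at most $m-2$. By Lemma 10 they are annihilated by a non-zero operator $L$ on $U$. Its adjoint is also non-zero, so there is $v\in C_c^\infty(U)$ with $L^*v\not\equiv0$. The function $L^*v$ integrates to zero against every function (24), including the constant $1$.

For small $\delta>0$, therefore, $f+\delta L^*v$ is a probability density different from $f$. In the corresponding exchangeable partition, any $m-2$ of $W_1,\ldots,W_{m-1}$ have the same joint moments as in the $(\alpha,\theta)$ partition, and hence the same joint law. If all $m-1$ were independent, the ranked frequencies would have density $f$, a contradiction. □
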